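\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}

\def\defeq{\stackrel{\mathrm{def}}{=}}
\def\abs#1{\left|#1\right|}
\def\norm#1{\left\|#1\right\|}
\def\eps{\epsilon}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\calV{\mathcal{V}}
\def\calE{\mathcal{E}}
\def\one{\mathbf{1}}
\def\zero{\mathbf{0}}
\def\tr{\operatorname{tr}}
\def\cov{\operatorname{Cov}}
\def\poly{\operatorname{poly}}
\def\In{\mathrm{In}}
\def\Out{\mathrm{Out}}
\def\va{\boldsymbol{a}}
\def\vb{\boldsymbol{b}}
\def\cc{\boldsymbol{c}}
\def\ee{\boldsymbol{e}}
\def\hh{\boldsymbol{h}}
\def\rr{\boldsymbol{r}}
\def\vt{\boldsymbol{t}}
\def\uu{\boldsymbol{u}}
\def\vv{\boldsymbol{v}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\ppi{\boldsymbol{\pi}}
\def\rrho{\boldsymbol{\rho}}
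\def\mA{\boldsymbol{A}}
\def\II{\boldsymbol{I}}
\def\MM{\boldsymbol{M}}
\def\PP{\boldsymbol{P}}
\def\ZZ{\boldsymbol{Z}}
\def\PPi{\boldsymbol{\Pi}}

\title{The Hardness Gap for Minimizing the Covariance\\ of Biased Random Signings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vv_1,\ldots,\vv_n\in\R^d$ have Euclidean norm at most $1$. We want random signs with prescribed means for which the covariance of the signed sum has small operator norm. For certain means close to $p$, Zhang showed that it is NP-hard to tell optimum $0$ from optimum $\Omega((1-\abs p)^2)$.

We determine how far this gap can be improved. Let all means equal $p=1-2/N$, for an integer $2\le N\le n/2$. Assuming the randomized Gap Exponential Time Hypothesis, the gap for polynomial time algorithms has order $\min\{1,(1-p)n/\log n\}$, with constants depending on the exponent of the running time. Thus the gap stays constant until the expected number of minus signs drops to about $\log n$. The upper bound is unconditional and applies to all means. For fixed $\eta>0$, it is a randomized algorithm that achieves $1+\eta$ times the optimum plus $\eps$ in time $2^{O(k/\eps)}\poly(n,d,1/\eps)$, where $k/2$ is the expected number of signs that take their less likely value. For Zhang's means, we also improve the NP-hard gap to $\Omega(1-\abs p)$ and show that, unless P $=$ NP, this order is optimal when $1-\abs p<1/n$.
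\end{abstract}

\section{Introduction}

Let $\calV=\vv_1,\ldots,\vv_n\in\R^d$ be a list of vectors, and let $\xx_0\in[-1,1]^n$. Throughout, input vectors have Euclidean norm at most $1$. For a random signing $\xx\in\{\pm1\}^n$, write $\cov(\calV,\xx)$ for the covariance matrix of $\sum_i\xx(i)\vv_i$. We study
\[
C(\calV,\xx_0)\defeq\min_{\xx:\ \E[\xx]=\xx_0}\norm{\cov(\calV,\xx)},
\]
where the norm is the operator norm. In a randomized experiment, $\vv_i$ holds the covariates of unit $i$, the entry $\xx_0(i)$ fixes its treatment probability, and $C(\calV,\xx_0)$ is the best attainable covariate balance.

Dadush, Garg, Lovett, and Nikolov \cite{DGLN19} considered such random signings in connection with Banaszczyk's theorem. The Gram-Schmidt Walk of Bansal, Dadush, Garg, and Lovett \cite{BDGL18} samples one in polynomial time, and Harshaw, S\"avje, Spielman, and Zhang \cite{HSSZ19} showed that it achieves $\norm{\cov(\calV,\xx)}\le1$.

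Zhang \cite{Zhang22} proved that for $\xx_0=\zero$ it is NP-hard to tell optimum $0$ from optimum $\Omega(1)$, and raised the possibility that biased signs make the problem easier. For a suitable $\xx_0$ with entries $p$ and $p\pm(1-\abs p)q$, Theorem 1.2 of \cite{Zhang22} gives the NP-hard gap $\Omega((1-\abs p)^2q^2)$. This gap vanishes when all means are equal, and it decays quadratically as $\abs p\to1$. The later paper of Rao and Zhang \cite{RZ25} has the same quadratic gap. It also gives an algorithm that competes with independent signs, though not with the optimum. Related optimization problems, with other measures of balance, are studied in survey sampling \cite{DT04,HET26,RPRD26}.

We show that the gap is governed by
\[
k\defeq\sum_{i=1}^n\bigl(1-\abs{\xx_0(i)}\bigr),
\]
which is twice the expected number of signs that take their less likely value. If $\xx_0=p\one$, then $k=(1-\abs p)n$. Our first theorem concerns experiments that treat each unit with probability $1/N$.

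\begin{theorem}\label{thm:hard}
Let $N=N(n)$ be an integer, computable in time $O(n)$, with $2\le N\le n/2$ for all $n\ge4$. Let $p=1-2/N$. There are constants $C_1,C_2>0$, independent of $N$, such that the following hold for lists $\calV$ of $n$ vectors.
\begin{enumerate}
\item[(a)] For every fixed $\delta>0$, it is NP-hard to distinguish $C(\calV,p\one)=0$ from
\[C(\calV,p\one)\ge C_1\min\{1,(1-p)n^{1-\delta}\}.\]
\item[(b)] Assume randomized Gap-ETH. For every fixed $a\ge1$, no randomized algorithm with running time $O(n^a)$ distinguishes $C(\calV,p\one)=0$ from
\[C(\calV,p\one)\ge C_2\min\left\{1,\frac{(1-p)n}{a\log n}\right\}.\]
\end{enumerate}
\end{theorem}

For example, a constant gap is NP-hard even when $1-p$ is about $n^{-0.99}$. Our main result is an algorithm that matches part (b).

\begin{theorem}\label{thm:alg}
Fix $\eta\in(0,1)$. Given $\calV$, $\xx_0\in[-1,1]^n$ and $\eps\in(0,1)$, a randomized algorithm with running time
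\[2^{O_\eta(k/\eps)}\poly(n,d,1/\eps)\]
outputs a description of a random signing $\xx$ with $\E[\xx]=\xx_0$. With probability at least $2/3$, the described signing satisfies
\[\norm{\cov(\calV,\xx)}\le(1+\eta)\,C(\calV,\xx_0)+\eps.\]
From the description, one can sample $\xx$ and compute $\cov(\calV,\xx)$ in time $\poly(n,d,1/\eps)$.
\end{theorem}

In the setting of Theorem \ref{thm:hard}, time $n^{O(a)}\poly(d)$ therefore suffices to distinguish optimum $0$ from optimum greater than $\min\{1,(1-p)n/(a\log n)\}$. So part (b) is tight up to constant factors. In particular, the optimum can be approximated to any constant additive error in polynomial time if $1-p=O(\log n/n)$, and under randomized Gap-ETH it cannot if $1-p=\omega(\log n/n)$. The loss $n^\delta$ in part (a) cannot in general be reduced to $n^{o(1)}$, unless NP has randomized subexponential time algorithms.

Theorem \ref{thm:hard} requires $1-p\ge4/n$. Our last theorem returns to the means used in \cite{Zhang22} and shows that the answer changes below $1/n$.

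\begin{theorem}\label{thm:small}
\begin{enumerate}
\item[(a)] There is a constant $C_3>0$ with the following property. For $\abs p<1$ and $0<\abs q\le1$, possibly depending on $n$, and a suitable $\xx_0$ with entries $p$ and $p\pm(1-\abs p)q$, it is NP-hard to distinguish $C(\calV,\xx_0)=0$ from $C(\calV,\xx_0)\ge C_3(1-\abs p)\abs q$.
\item[(b)] For any $\xx_0$ with $k<2$, one can distinguish $C(\calV,\xx_0)=0$ from $C(\calV,\xx_0)>\frac12\max_i(1-\abs{\xx_0(i)})$ in polynomial time.
\end{enumerate}
\end{theorem}

Hence, for constant $q\ne0$ and $1-\abs p<1/n$, the best NP-hard gap is $\Theta(1-\abs p)$ unless P $=$ NP. We do not determine the gap in the window $1/n\le1-\abs p<4/n$.

\paragraph*{Proof ideas.}
For Theorem \ref{thm:hard}, we duplicate the vectors of a small hard instance until each copy has the required probability. One more coordinate forces the instance to be used at the intended scale. The projection matrix and the trace inequality in this proof come from \cite{Zhang22}.

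For Theorem \ref{thm:alg}, we first use online learning to replace the operator norm by a single quadratic form, as Rao and Zhang \cite{RZ25} do. It then remains to choose at most $D=O_\eta(1+k/\eps)$ vectors whose sum is close to a target. Enumeration takes time $n^{O(D)}$. A dynamic program over partial sums, such as that of Eisenbrand and Weismantel \cite{EW18}, faces two obstacles. Its rounding errors accumulate, so even in $D$ dimensions a grid needs $D^{\Omega(D)}$ points. It also cannot keep track of the other $d-D$ dimensions.

We avoid the first obstacle by blurring every partial sum with \emph{the same} Gaussian vector. The law of a blurred partial sum is very close to a mixture of $2^{O_\eta(D)}\poly(n)$ fixed Gaussians. We optimize over flows between such mixtures and convert the flow into a Markov chain on $\R^D$. The chain is never rounded, so we pay for the noise only at its two ends. For the second obstacle, we add a convex penalty that makes the remaining coordinates nearly a martingale plus a linear drift. The use of flows follows occupation measure relaxations in optimal control \cite{LHPT08}, and the chain is a discrete analogue of Markovian projection \cite{Gyongy86}. We also use color-coding \cite{AYZ95} and Maurey's sampling argument \cite{Pisier81}.

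\paragraph*{Organization of the rest of the paper.}
Section \ref{sec:prelim} collects notation and the results we rely on. Sections \ref{sec:hard}, \ref{sec:alg} and \ref{sec:small} prove Theorems \ref{thm:hard}, \ref{thm:alg} and \ref{thm:small}, respectively.

\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{Matrices and Vectors}

We write $[n]=\{1,\ldots,n\}$, and $\ee_j$ for the $j$th standard basis vector. For a positive semidefinite $\ZZ$, let $\norm{\va}_{\ZZ}^2=\va^\top\ZZ\va$. For every such seminorm and $\eta\in(0,1]$,
\begin{equation}\label{eq:young}
\norm{\va+\vb}^2\le(1+\eta)\norm{\va}^2+\frac2\eta\norm{\vb}^2.
\end{equation}
The matrix $\PPi=\II-\frac1m\one\one^\top$ subtracts from a vector in $\R^m$ the average of its entries.

In Theorem \ref{thm:alg} we count operations on real numbers, including square roots, exponentials and Gaussian samples, and we treat eigendecomposition as a polynomial time operation. These operations serve only to propose candidate sets, and they are needed only approximately.

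\subsection{Signings as Random Sets}

Negating $\vv_i$ and $\xx_0(i)$ together does not change the problem, so we may assume $\xx_0\ge\zero$. We identify $\xx$ with $B=\{i:\xx(i)=-1\}$. Then $\E[\xx]=\xx_0$ says that $B$ has marginals $\ppi(i)=(1-\xx_0(i))/2$, and $\E\abs B=k/2$. Write $\vv(B)=\sum_{i\in B}\vv_i$, and similarly for other indexed families. With $\vt=\sum_i\ppi(i)\vv_i$,
\begin{equation}\label{eq:sets}
\cov(\calV,\xx)=4\,\E\bigl[(\vv(B)-\vt)(\vv(B)-\vt)^\top\bigr].
\end{equation}
Every set $B$ satisfies $\norm{\vv(B)-\vt}\le n$. In this language, the Gram-Schmidt Walk gives the following.

\begin{theorem}[\cite{BDGL18,HSSZ19}]\label{thm:gsw}
Given any $\yy\in[0,1]^n$, one can sample in polynomial time a set $B$ with marginals $\yy$ and $\cov(\vv(B))\preceq\frac14\II$.
\end{theorem}

\subsection{Splitting Systems}

The \emph{gap problem} with parameter $\gamma_0$ is to distinguish satisfiable 3-CNF formulas with $L$ clauses from those in which every assignment falsifies at least $\gamma_0L$ clauses. By the PCP theorem \cite{AS98,ALMSS98}, it is NP-hard for some $\gamma_0>0$. \emph{Randomized Gap-ETH} \cite{Dinur16,MR17} is the hypothesis that, for some $\gamma_0,\delta_0>0$, no bounded-error randomized algorithm solves it in time $O(2^{\delta_0L})$.

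A \emph{splitting system} of degree $\Delta$ is a $\{0,\pm1\}$-matrix $\mA$ with $m$ columns, no zero row, and at most $\Delta$ nonzero entries per column. It has at most $\Delta m$ rows. It is \emph{satisfiable} if $\mA\zz=\zero$ for some $\zz\in\{\pm1\}^m$. It is \emph{$\gamma$-unsatisfiable} if $\mA\zz$ has at least $\gamma m$ nonzero entries for every such $\zz$. We include the following standard reduction because we need its size to be linear.

\begin{claim}\label{clm:split}
For some constant $\Delta$, the gap problem reduces in polynomial time to distinguishing satisfiable from $(\gamma_0/6)$-unsatisfiable splitting systems of degree $\Delta$ with $m=6L$.
\end{claim}

\begin{proof}
View each literal as plus or minus a sign variable. For a clause with literals $\ell_1,\ell_2,\ell_3$, write
\[\ell_1+\ell_2+\ell_3=z_0+w+w',\]
where $w,w'$ are new sign variables and $z_0$ is shared by all clauses. This can be solved for $w,w'$ exactly when some literal equals $z_0$, so $z_0$ plays the role of ``true''.

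Following \cite{PY91}, give each of the $6L$ occurrences its own copy of the variable. Join the copies of each variable by equations $z-z'=0$ along a bounded-degree expander, in which any set of at most half the vertices has at least as many outgoing edges as vertices. Satisfiability is preserved. Conversely, take any assignment and reset all copies to their majority values. The number of copies that change is at most the number of violated expander equations, and each change affects one clause equation. So the original assignment violates at least as many equations as the majority assignment falsifies clauses.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{sec:hard}

Let $\mA$ be a splitting system from Claim \ref{clm:split}, let $\gamma=\gamma_0/6$, and let $n\ge4m$. Define
\[
g=\min\left\{\lfloor N/2\rfloor,\ \lfloor n/(4m)\rfloor\right\}\quad\text{and}\quad\alpha=2g/N\le1.
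\]
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
\begin{equation}\label{eq:alpha}
\alpha\ge\frac18\min\left\{1,\frac{(1-p)n}{m}\right\}.
\end{equation}
Consider the vectors
\[
\begin{pmatrix}\mA\ee_j\\ \PPi\ee_j\\ 1/m\end{pmatrix},\qquad
\begin{pmatrix}-\mA\ee_j\\ \PPi\ee_j\\ 1/m\end{pmatrix},\qquad
\begin{pmatrix}\zero\\ \zero\\ 1\end{pmatrix}.
\]
For each $j\in[m]$, our list contains $g$ copies of the first and $g$ copies of the second. We call these the positive and negative copies of $j$. The list also contains $N-2g$ copies of the third vector, which we call fillers. This makes at most $2gm+N\le n$ vectors, and we add zero vectors to reach $n$. At the end we divide all vectors by $\Delta+2$ to make their norms at most $1$, which changes the covariance by a constant factor.

For a set $B$, let $\yy^+(j)$ and $\yy^-(j)$ count its positive and negative copies of $j$, and let $y_0$ count its fillers. Put $\yy=\yy^++\yy^-$ and $\bar y=\frac1m\one^\top\yy$. Then
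\[
\vv(B)=\begin{pmatrix}\mA(\yy^+-\yy^-)\\ \PPi\yy\\ \bar y+y_0\end{pmatrix}.
\]
All marginals are required to be $1/N$, so $\E[\bar y]=\alpha$ and $\vt=(\zero,\zero,1)$.

Suppose $\mA\zz=\zero$ for some $\zz\in\{\pm1\}^m$. With probability $1-\alpha$, choose one uniformly random filler. With probability $\alpha$, pick one of $\zz,-\zz$ uniformly, and for each $j$ choose a uniformly random copy of $j$ with the corresponding sign. In both cases, add each zero vector independently with probability $1/N$. All marginals are $1/N$, and $\vv(B)=\vt$ always. Thus $C(\calV,p\one)=0$.

\begin{claim}\label{clm:pointwise}
If $\mA$ is $\gamma$-unsatisfiable, then every set $B$ satisfies
\[
W(B)\defeq\frac1m\norm{\mA(\yy^+-\yy^-)}^2+\frac1m\norm{\PPi\yy}^2+(\bar y+y_0-1)^2\ \ge\ \frac{\gamma}{6\Delta}\,\bar y.
\]
\end{claim}

\begin{proof}
If $\bar y\le1/2$, then $\frac1m\norm{\PPi\yy}^2\ge\bar y-\bar y^2\ge\bar y/2$, because $\yy$ has integer entries. If $\bar y\ge3/2$, then the last term is at least $(\bar y-1)^2\ge\bar y/6$.

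Otherwise, let $b$ be the number of indices with $\yy(j)\ne1$. Each contributes at least $1/4$ to $\norm{\PPi\yy}^2$. Outside these indices, $\yy^+-\yy^-$ agrees with a sign vector. So the integer vector $\mA(\yy^+-\yy^-)$ has at least $\gamma m-\Delta b$ nonzero entries. Hence
\[
mW(B)\ge\frac b4+\max\{0,\gamma m-\Delta b\}\ge\frac{\gamma m}{4\Delta}\ge\frac{\gamma m}{6\Delta}\,\bar y.\qedhere
\]
\end{proof}

Suppose $\mA$ is $\gamma$-unsatisfiable, and let $B$ have marginals $1/N$. Then $\E[W(B)]$ is a nonnegative combination of diagonal entries of $\cov(\vv(B))$, with total weight at most $\Delta+2$. By Claim \ref{clm:pointwise}, $\norm{\cov(\vv(B))}\ge\gamma\alpha/(6\Delta(\Delta+2))$. Together with \eqref{eq:alpha}, this gives
\[
C(\calV,p\one)=\Omega\left(\min\left\{1,\frac{(1-p)n}m\right\}\right).
\]

For part (a), take $n=(4m)^{\lceil1/\delta\rceil}$. The reduction runs in polynomial time, and $m\le n^\delta$.

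For part (b), take $n=2^{\lceil\delta_0L/(2a)\rceil}$. Then $n\ge4m$ for large $L$, and $m=6L\le12a(\log_2n)/\delta_0$. The reduction followed by an $O(n^a)$ time algorithm would solve the gap problem in time $2^{\delta_0L/2}\poly(L)$, contradicting randomized Gap-ETH. Theorem \ref{thm:hard} follows.

\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}

We assume $\eta\le1/2$ and prove the theorem with $1+O(\eta)$ in place of $1+\eta$. Rescaling $\eta$ then gives the statement. All constants hidden by $O(\cdot)$ in this section are absolute.

Let $\mathcal K$ be the set of pairs $(\ZZ,\cc)$ in which $\ZZ\in\R^{d\times d}$ is positive semidefinite with $\tr(\ZZ)\le1$, and $\cc\in[-n^2,n^2]^n$. For such a pair, define
\[
Q(B)=\norm{\vv(B)-\vt}_{\ZZ}^2\quad\text{and}\quad f(B)=Q(B)+\cc(B).
\]
Note that $Q(B)\le n^2$ and $\abs{f(B)}\le2n^3$. The core of the proof is the following subroutine.

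\begin{claim}\label{clm:oracle}
There is an absolute constant $K$ with the following property. Given $(\ZZ,\cc)\in\mathcal K$ and an integer $D\ge1$, one can find, in time $2^{O(D/\eta^2)}\poly(n,d)$ and with probability at least $1/2$, a set $B$ with
\begin{equation}\label{eq:oracle}
f(B)\le\min_{S\subseteq[n]}\left\{(1+K\eta)Q(S)+\cc(S)+\frac{K\abs S}{\eta^2D}\right\}.
\end{equation}
\end{claim}

We first deduce the theorem from this claim.

\subsection{From Sets to Random Signings}

Let $D=1+\lfloor4Kk/(\eta^2\eps)\rfloor$. Averaging the expression in \eqref{eq:oracle} over an optimal random set $S$, and using \eqref{eq:sets}, shows that the returned set satisfies
\begin{equation}\label{eq:payoff}
\norm{\vv(B)-\vt}_{\ZZ}^2+\langle\cc,\one_B-\ppi\rangle\le\frac{1+K\eta}4\,C(\calV,\xx_0)+\frac\eps8.
\end{equation}
For fixed $B$, the left side is linear in $(\ZZ,\cc)$, with gradient of norm $O(n^2)$. The set $\mathcal K$ has diameter $O(n^{5/2})$.

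Run projected online gradient ascent on $\mathcal K$. In round $\tau$, answer the current pair with a set $B_\tau$ from Claim \ref{clm:oracle}. After $T$ rounds, the average regret is at most a constant times the diameter times the gradient bound, divided by $\sqrt T$ \cite{Zinkevich03}. So $T=O(n^9/\eps^2)$ rounds make it at most $\eps/8$. If we repeat each call $O(\log T)$ times and keep the best set, then all rounds satisfy \eqref{eq:payoff} with probability at least $2/3$.

Let $B'$ be uniform on $B_1,\ldots,B_T$, and let $\ppi'$ be its marginals. Maximizing the average of the left side of \eqref{eq:payoff} over $\mathcal K$ gives
\begin{equation}\label{eq:regret}
\norm{\E\bigl[(\vv(B')-\vt)(\vv(B')-\vt)^\top\bigr]}+n^2\norm{\ppi'-\ppi}_1\le\frac{1+K\eta}4\,C(\calV,\xx_0)+\frac\eps4.
\end{equation}
We now correct the marginals, independently for each $i$. If $\ppi'(i)>\ppi(i)$ and $i\in B'$, delete $i$ with probability $1-\ppi(i)/\ppi'(i)$. If $\ppi'(i)<\ppi(i)$ and $i\notin B'$, insert $i$ with probability $(\ppi(i)-\ppi'(i))/(1-\ppi'(i))$.

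The resulting set $B$ has marginals exactly $\ppi$, and $\Pr(B\ne B')\le\norm{\ppi'-\ppi}_1$. Since $\norm{\vv(B)-\vt}^2\le n^2$, the left side of \eqref{eq:regret} bounds $\norm{\cov(\vv(B))}$. By \eqref{eq:sets}, the signing has the required covariance. It is a mixture of $T$ explicit product distributions, so we can sample it and compute its covariance.

It remains to prove Claim \ref{clm:oracle}.

\subsection{Reducing to a Small Colorful Set}

Fix a minimizer $S$ in \eqref{eq:oracle}, and let $s=\abs S$. The algorithm generates candidate sets and returns the one with the smallest $f$. The empty set is always a candidate, so assume $s\ge1$.

By Markov's inequality, any random set $B$ satisfies $f(B)\le\E[f(B)]+1/D$ with probability at least $1/(5n^3D)$. It is therefore enough to construct, with probability $2^{-O(D)}$, a sampler for which $\E[f(B)]$ obeys a bound of the form \eqref{eq:oracle}. We then repeat both the construction and the sampling.

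If $s>D$, minimize the convex function $\norm{\sum_i\yy(i)\vv_i-\vt}_{\ZZ}^2+\langle\cc,\yy\rangle$ over $[0,1]^n$ to within $1/4$, and apply Theorem \ref{thm:gsw}. This gives $\E[f(B)]\le f(S)+1/2\le f(S)+s/D$.

From now on, let $1\le s\le D$. By trying all possibilities, we may assume that we know $s$ and a power of two $\sigma$ with
\begin{equation}\label{eq:sigma}
\frac sD+\eta^2Q(S)\ \le\ \sigma^2\ \le\ 4\left(\frac sD+\eta^2Q(S)\right).
\end{equation}
Choose a uniformly random coloring $\chi:[n]\to[s]$. With probability $s!/s^s\ge e^{-D}$, the set $S$ has one element of each color. We assume that this happens.

Let $\PP$ project onto the eigenspaces of $\ZZ$ with eigenvalues greater than $1/D$. Its rank is less than $D$. We regard its range as a subspace of $\R^D$, and extend $\ZZ$ from this subspace to $\R^D$ by zero. Define
\[
\uu_i=\frac1\sigma\PP\left(\vv_i-\frac{\vt}s\right)\in\R^D,\qquad
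\rr_i=\ZZ^{1/2}(\II-\PP)\left(\vv_i-\frac{\vt}s\right)\in\R^d.
\]
For every set $B$ of size $s$,
\begin{equation}\label{eq:split}
Q(B)=\sigma^2\norm{\uu(B)}_{\ZZ}^2+\norm{\rr(B)}^2.
\end{equation}
The $\uu_i$ lie in a ball of radius $1/\sigma$, and the $\rr_i$ lie in a ball of radius $1/\sqrt D$. These balls need not be centered at the origin. We also have
\begin{equation}\label{eq:bounds}
\norm{\rr_i}\le\frac{2n}s\quad\text{and}\quad\norm{\uu(S)}^2\le\frac{DQ(S)}{\sigma^2}\le\frac D{\eta^2}.
\end{equation}

\subsection{A Convex Program over Gaussian Flows}

Let $\varphi_{\yy}$ and $\psi_{\yy}$ be the densities of $\mathcal N(\yy,4\II)$ and $\mathcal N(\yy,5\II)$ on $\R^D$. For a function $G$ on $\R^D$, define the Hilbert norm $\norm G_*=(\int G^2/\varphi_{\zero})^{1/2}$. Gaussian integration gives
\[
\langle\varphi_{\yy},\varphi_{\yy'}\rangle_*=e^{\langle\yy,\yy'\rangle/4},\qquad
\norm{\psi_{\yy}}_*^2=\bigl(4/\sqrt{15}\bigr)^De^{\norm{\yy}^2/3}.
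\]
Since $\int\norm{\zz}_{\ZZ}^4\varphi_{\zero}\le48$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\int\abs G\le\norm G_*,\qquad\int\norm{\zz}_{\ZZ}^2\abs{G(\zz)}\,d\zz\le7\norm G_*.
\end{equation}

Draw independent centers $\yy_1,\ldots,\yy_M\sim\mathcal N(\zero,\II)$ in $\R^D$. Here $M=2^{\lceil K_0D/\eta^2\rceil}n^{K_0}$, where $K_0$ is a sufficiently large absolute integer constant.

A \emph{flow} assigns a number $\mu(H,i,l)\ge0$ to each set of colors $H\subsetneq[s]$, index $i$ with $\chi(i)\notin H$, and $l\in[M]$. For each $j=0,\ldots,s-1$, the numbers with $\abs H=j$ must sum to $1$. Informally, $\mu(H,i,l)$ is the probability that we have used the colors in $H$, are near $\yy_l$, and choose $i$ next. Define
\[
\Out_H=\sum_{i,l}\mu(H,i,l)\,\varphi_{\yy_l},\qquad
\In_H=\sum_{i:\,\chi(i)\in H}\ \sum_l\mu(H\setminus\{\chi(i)\},i,l)\,\varphi_{\yy_l+\uu_i}
\]
for $H\ne[s]$ and $H\ne\emptyset$, respectively, and put $\In_\emptyset=\psi_{\zero}$. The \emph{leak} of the flow is
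\[
\Lambda=\sum_{H\ne[s]}\norm{\In_H-\Out_H}_*.
\]
To control the vectors $\rr_i$, let $\mu(H,l)=\sum_i\mu(H,i,l)$ and
\[
\rrho(H,l)=\frac{\sum_i\mu(H,i,l)\rr_i}{\mu(H,l)},\qquad
\Gamma_j=\sum_{\abs H=j}\sum_l\mu(H,l)\norm{\rrho(H,l)}^2.
\]
Terms with $\mu(H,l)=0$ count as zero. We weight the levels by
\[
\omega_j=\frac{1-\eta}s+\frac{\eta}{2\sqrt{s(s-j)}}\qquad(j=0,\ldots,s-1).
\]
These satisfy $\sum_j\omega_j\le1$ and $\omega_j\ge1/(2s)$. Our objective is
\[
F(\mu)=(1+\eta)\left(\sigma^2\int\norm{\zz}_{\ZZ}^2\,\In_{[s]}(\zz)\,d\zz+\sum_j\frac{\Gamma_j}{\omega_j}\right)+\sum_{H,i,l}\mu(H,i,l)\,\cc(i)+20n^3\Lambda.
\]

The function $F$ is convex. Indeed, $\Gamma_j$ is a sum of quadratic-over-linear functions, $\Lambda$ is a sum of norms of affine functions, and the other terms are linear. All integrals involved are Gaussian and have closed forms. There are at most $2^snM$ variables, ranging over a product of simplices.

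We abandon the trial if some $\norm{\yy_l}^2$ exceeds $10MD$, which has probability at most $1/10$. Otherwise $\log(2+\max\abs F)$ is polynomial in $M,D,n$. The ellipsoid method then minimizes $F$ to within $1/D$ in time $2^{O(D/\eta^2)}\poly(n,d)$.

\begin{claim}\label{clm:round}
Given a flow $\mu$, one can sample in time $2^{O(D/\eta^2)}\poly(n,d)$ a set $B$ with
\[\E[f(B)]\le F(\mu)+\frac2\eta\left(5\sigma^2+\frac sD\right).\]
\end{claim}

\begin{proof}
We run a Markov chain on pairs $(H,\zz)$, starting from $H_0=\emptyset$ and $\zz_0\sim\psi_{\zero}$. At step $j=0,\ldots,s-1$:
\begin{enumerate}
\item Choose $l_j=l$ with probability proportional to $\mu(H_j,l)\varphi_{\yy_l}(\zz_j)$, and let $\rrho_j=\rrho(H_j,l_j)$.
\item Choose $i_j=i$ with probability $\mu(H_j,i,l_j)/\mu(H_j,l_j)$.
\item Move to $H_{j+1}=H_j\cup\{\chi(i_j)\}$ and $\zz_{j+1}=\zz_j+\uu_{i_j}$.
\end{enumerate}
If $\Out_{H_j}=0$, replace the first two steps by taking the first index $i_j$ of an unused color and setting $\rrho_j=\rr_{i_j}$. Output $B=\{i_0,\ldots,i_{s-1}\}$. Its elements have distinct colors, so $\abs B=s$.

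Suppose step $j$ were started from the probability density $(\Out_H)_{\abs H=j}$. Then $(H_j,i_j,l_j)$ would have law $\mu$ on level $j$, and the next state would have density $(\In_H)_{\abs H=j+1}$. A Markov kernel does not increase $L^1$ distance. By induction and \eqref{eq:cs}, the true law of $(H_j,\zz_j)$, for $j<s$, is within $L^1$ distance
\[\sum_{\abs H\le j}\norm{\In_H-\Out_H}_*\le\Lambda\]
of $(\Out_H)_{\abs H=j}$. Likewise, the law of $\zz_s$ is within $\Lambda$ of $\In_{[s]}$. We use this to bound the three parts of $f(B)$.

First, $\abs{\cc(i)}\le n^2$ and $s\le n$, so
\[\E[\cc(B)]\le\sum_{H,i,l}\mu(H,i,l)\cc(i)+n^3\Lambda.\]

Second, $\uu(B)=\zz_s-\zz_0$. By \eqref{eq:young} and $Q(B)\le n^2$,
\[
\sigma^2\norm{\uu(B)}_{\ZZ}^2\le\min\left\{n^2,(1+\eta)\sigma^2\norm{\zz_s}_{\ZZ}^2\right\}+\frac2\eta\sigma^2\norm{\zz_0}_{\ZZ}^2.
\]
The expectation of the right side is at most
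\[(1+\eta)\sigma^2\int\norm{\zz}_{\ZZ}^2\,\In_{[s]}(\zz)\,d\zz+n^2\Lambda+\frac{10\sigma^2}\eta.\]

Third, the conditional mean of $\rr_{i_j}$, given $l_j$ and all earlier choices, is $\rrho_j$. The vectors $\rr_{i_j}-\rrho_j$ are thus martingale differences. Each has second moment at most $1/D$, since the $\rr_i$ lie in a ball of radius $1/\sqrt D$. By Cauchy--Schwarz and \eqref{eq:bounds},
\[
\E\Bigl\|\sum_j\rrho_j\Bigr\|^2\le\sum_j\frac{\E\norm{\rrho_j}^2}{\omega_j}\le\sum_j\frac{\Gamma_j+(2n/s)^2\Lambda}{\omega_j}\le\sum_j\frac{\Gamma_j}{\omega_j}+8n^2\Lambda.
\]
Applying \eqref{eq:young} once more,
\[\E\norm{\rr(B)}^2\le(1+\eta)\sum_j\frac{\Gamma_j}{\omega_j}+12n^2\Lambda+\frac{2s}{\eta D}.\]
Adding the three bounds and using \eqref{eq:split} proves the claim.
\end{proof}

\subsection{A Flow of Small Cost}

We now use $S$ to show that the minimum of $F$ is small. The objects in this subsection appear only in the analysis. Let $R=4\sqrt D/\eta$ and $\bar\rr=\rr(S)/s$.

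\begin{claim}\label{clm:order}
There is a random ordering $i_0,\ldots,i_{s-1}$ of $S$ such that every prefix sum of the $\uu_{i_j}$ has norm at most $R$, and
\[
\sum_j\frac1{\omega_j}\,\E\norm{\E[\rr_{i_j}\mid i_0,\ldots,i_{j-1}]-\bar\rr}^2\le\frac{20s}{\eta D}.
\]
\end{claim}

\begin{proof}
We use the following fact twice. If $b$ vectors are sampled without replacement from a list contained in a ball of radius $\lambda$, then their average has mean squared distance at most $\lambda^2/b$ from the average of the list.

Start with a uniformly random ordering, and let $\bar\uu=\uu(S)/s$. Let $X_j$ be the average of $\uu_{i_j},\ldots,\uu_{i_{s-1}}$ minus $\bar\uu$. Then $X_j$ is a martingale, and the prefix sum of length $j$ equals $j\bar\uu-(s-j)X_j$. For $j_0=\lfloor s/2\rfloor$, we have $\E\norm{X_{j_0}}^2\le2/(s\sigma^2)$. Doob's inequality gives
\[\Pr\left(\max_{j\le j_0}s\norm{X_j}>3\sqrt s/\sigma\right)\le2/9.\]
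The reversed ordering handles the longer prefixes in the same way. So, with probability at least $5/9$, the prefix sum of length $j$ is within $3\sqrt s/\sigma\le3\sqrt D$ of $j\bar\uu$ for every $j$. Call this event $\calE$. On $\calE$, all prefix sums have norm at most $R$, by \eqref{eq:bounds}. Our ordering is the uniform one conditioned on $\calE$.

Under this law, write $\E[\rr_{i_j}\mid i_0,\ldots,i_{j-1}]-\bar\rr=\va_j+\vb_j$, where $\va_j$ is the average of the $s-j$ remaining vectors $\rr_i$ minus $\bar\rr$. Conditioning on $\calE$ at most doubles the expectation of a nonnegative variable, so
\[\E\norm{\va_j}^2\le\frac2{D(s-j)}.\]
Let $\theta_j$ be the $\ell_1$ distance between the conditional law of $i_j$ and the uniform law on the remaining indices. Then $\norm{\vb_j}\le\theta_j/\sqrt D$. Our ordering has relative entropy $\ln(1/\Pr(\calE))\le1$ with respect to the uniform one. The chain rule and Pinsker's inequality give $\sum_j\E[\theta_j^2]\le2$. The sum in the claim is therefore at most
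\[
2\sum_j\frac{2\sqrt{s(s-j)}}\eta\cdot\frac2{D(s-j)}+2\cdot2s\cdot\frac2D
\le\frac{16s}{\eta D}+\frac{8s}D\le\frac{20s}{\eta D}.\qedhere
\]
\end{proof}

For $H\subseteq[s]$, let $\va_H$ be the sum of $\uu_i$ over those $i\in S$ with $\chi(i)\in H$. Call $H$ \emph{short} if $\norm{\va_H}\le R$. Let $\xi=1/(n^4D)$.

\begin{claim}\label{clm:centers}
With probability at least $9/10$ over the centers, there are probability vectors $w_H$ on $[M]$ such that, for all short $H$ and $H'$,
\[
\Bigl\|\sum_lw_H(l)\,\varphi_{\yy_l+\va_{H'}-\va_H}-\psi_{\va_{H'}}\Bigr\|_*\le\xi.
\]
\end{claim}

\begin{proof}
Write $\va=\va_H$ and $\hh=\va_{H'}-\va_H$, so $\norm{\va}\le R$ and $\norm{\hh}\le2R$. Use the importance weights
\[\tilde w_H(l)=\frac1Me^{\langle\va,\yy_l\rangle-\norm{\va}^2/2}.\]
The random function $\sum_l\tilde w_H(l)\varphi_{\yy_l+\hh}$ has mean $\psi_{\va+\hh}$. Its terms are independent, so its expected squared $*$-distance from the mean is at most
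\[
\frac1M\,\E_{\yy\sim\mathcal N(\zero,\II)}\,e^{2\langle\va,\yy\rangle-\norm{\va}^2+\norm{\yy+\hh}^2/4}
=\frac{2^{D/2}}Me^{\norm{2\va+\hh/2}^2-\norm{\va}^2+\norm{\hh}^2/4}
\le\frac{2^{D/2}e^{10R^2}}M.
\]
There are at most $4^D$ pairs $(H,H')$. By Markov's inequality, with probability at least $9/10$ all these distances are at most
\[\xi'=\left(10\cdot4^D\,2^{D/2}e^{10R^2}/M\right)^{1/2}.\]
By \eqref{eq:cs}, the sum of the weights $\tilde w_H(l)$ is then within $\xi'$ of $1$. Divide by this sum to get $w_H$. If $\xi'\le1/2$, the resulting error is at most $2\xi'(1+\|\psi_{\va_{H'}}\|_*)$. Since $R^2=16D/\eta^2$ and $\|\psi_{\va_{H'}}\|_*=2^{O(D/\eta^2)}$, this is at most $\xi$ when $K_0$ is large enough.
\end{proof}

\begin{claim}\label{clm:flow}
If the conclusion of Claim \ref{clm:centers} holds, then some flow satisfies
\[F(\mu)\le(1+O(\eta))Q(S)+\cc(S)+O\left(\sigma^2+\frac s{\eta^2D}\right).\]
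\end{claim}

\begin{proof}
Take the ordering from Claim \ref{clm:order}, and let $H_j$ be the set of colors of its first $j$ elements. Every $H_j$ is short. For short $H$ with $\abs H=j$, define
\[\mu(H,i,l)=\Pr(H_j=H,\ i_j=i)\,w_H(l).\]
Set $\mu$ to zero elsewhere. This is a flow, and $\sum\mu(H,i,l)\cc(i)=\cc(S)$.

By Claim \ref{clm:centers}, each of $\In_H$ and $\Out_H$ is within $*$-distance $\Pr(H_j=H)\,\xi$ of $\Pr(H_j=H)\,\psi_{\va_H}$. Hence $\Lambda\le2s\xi$, and so $20n^3\Lambda\le40/D$. Taking $H=[s]$ and using \eqref{eq:cs},
\[
\int\norm{\zz}_{\ZZ}^2\,\In_{[s]}(\zz)\,d\zz\le\norm{\uu(S)}_{\ZZ}^2+5+7\xi.
\]

Finally, $\rrho(H,l)=\E[\rr_{i_j}\mid H_j=H]$ whenever $\mu(H,l)>0$. Jensen's inequality gives $\Gamma_j\le\E\norm{\E[\rr_{i_j}\mid i_0,\ldots,i_{j-1}]}^2$. By \eqref{eq:young}, Claim \ref{clm:order}, and $\omega_j\ge(1-\eta)/s$,
\[
\sum_j\frac{\Gamma_j}{\omega_j}\le\frac{1+\eta}{1-\eta}\norm{\rr(S)}^2+\frac{40s}{\eta^2D}.
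\]
Substituting these bounds into $F$ and using \eqref{eq:split} proves the claim.
\end{proof}

With probability at least $\frac45e^{-D}$, the coloring is injective on $S$, the trial is not abandoned, and the conclusion of Claim \ref{clm:centers} holds. In that case, apply Claim \ref{clm:round} to a flow that minimizes $F$ to within $1/D$. By Claim \ref{clm:flow} and \eqref{eq:sigma},
\begin{align*}
\E[f(B)]&\le(1+O(\eta))Q(S)+\cc(S)+O\left(\frac{\sigma^2}\eta+\frac s{\eta^2D}\right)\\
&\le(1+O(\eta))Q(S)+\cc(S)+O\left(\frac s{\eta^2D}\right).
\end{align*}
This establishes Claim \ref{clm:oracle}, and with it Theorem \ref{thm:alg}.

\section{Proof of Theorem \ref{thm:small}}\label{sec:small}

For part (a), we keep the construction of \cite{Zhang22} and sharpen its analysis. Let $\mA$ be a $\{0,1\}$-matrix with $m$ rows, four ones per row, and at most three ones per column. Spielman and Zhang \cite{SZ22} proved that, for some constant $\gamma\in(0,1]$, it is NP-hard to distinguish the following cases: either $\mA\zz=\zero$ for some sign vector $\zz$, or $\mA\zz$ has at least $\gamma m$ nonzero entries for every sign vector $\zz$.

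By symmetry, assume $p\ge0$. Let $\beta=(1-p)q$, and put
\[
\MM=\begin{pmatrix}\mA&-2\II&-2\II\\ \zero&\PPi&\zero\\ \zero&\zero&\PPi\end{pmatrix},\qquad
\xx_0=\begin{pmatrix}p\one\\ (p+\beta)\one\\ (p-\beta)\one\end{pmatrix}.
\]
The list $\calV$ consists of the columns of $\MM$, divided by a constant. Claims 4.1--4.3 of \cite{Zhang22} show that $\MM\xx_0=\zero$, and that $C(\calV,\xx_0)=0$ in the first case.

\begin{claim}\label{clm:linear}
Suppose we are in the second case. Let $\xx=(\xx_1,\xx_2,\xx_3)$ be any sign vector, and let $\alpha_2,\alpha_3$ be the averages of the entries of $\xx_2,\xx_3$. Then $\norm{\MM\xx}^2\ge\gamma m\abs{\alpha_2-\alpha_3}$.
\end{claim}

\begin{proof}
Let $b=(1-\abs{\alpha_2})+(1-\abs{\alpha_3})$. The last two blocks of $\MM\xx$ contribute $(2-\alpha_2^2-\alpha_3^2)m\ge bm$. If $\alpha_2\alpha_3\ge0$, then $\abs{\alpha_2-\alpha_3}\le b$, and we are done.

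Otherwise, $\xx_2$ and $\xx_3$ have opposite majority signs, so $\xx_2+\xx_3$ has at most $bm/2$ nonzero entries. The first block of $\MM\xx$ then has at least $(\gamma-b/2)m$ nonzero entries, all even integers. Thus
\[
\norm{\MM\xx}^2\ge bm+4m\max\{0,\gamma-b/2\}\ge2\gamma m\ge\gamma m\abs{\alpha_2-\alpha_3}.\qedhere
\]
\end{proof}

If $\E[\xx]=\xx_0$, then $\E[\alpha_2-\alpha_3]=2\beta$. As $\MM$ has $3m$ rows, Claim \ref{clm:linear} gives
\[
\norm{\cov(\MM\xx)}\ge\frac1{3m}\E\norm{\MM\xx}^2\ge\frac{2\gamma}3\abs\beta.
\]
This proves part (a).

For part (b), we use the notation of Section \ref{sec:prelim} and test whether $\vt=\zero$. Any random set with marginals $\ppi$ has expected size $k/2<1$, so it is empty with positive probability. By \eqref{eq:sets}, $C(\calV,\xx_0)=0$ forces $\vt=\zero$.

Conversely, suppose $\vt=\zero$, and let $\pi_*=\max_i\ppi(i)$, which we may assume is positive. With probability $\pi_*$, sample $B$ from Theorem \ref{thm:gsw} with marginals $\ppi/\pi_*$. Otherwise, let $B=\emptyset$. The marginals are $\ppi$, and $\vv(B)$ has conditional mean zero in both cases. Hence
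\[C(\calV,\xx_0)\le\pi_*=\frac12\max_i\bigl(1-\abs{\xx_0(i)}\bigr).\]
So the test separates the two cases in part (b), and Theorem \ref{thm:small} follows.

\begin{thebibliography}{ALMSS98}

\bibitem[ALMSS98]{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem[AS98]{AS98} S.~Arora and S.~Safra. Probabilistic checking of proofs: a new characterization of NP. \emph{J. ACM}, 45(1), 1998.

\bibitem[AYZ95]{AYZ95} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.

\bibitem[BDGL18]{BDGL18} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram-Schmidt walk: a cure for the Banaszczyk blues. In \emph{STOC}, 2018.

\bibitem[DGLN19]{DGLN19} D.~Dadush, S.~Garg, S.~Lovett, and A.~Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. \emph{Theory of Computing}, 15, 2019.

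\bibitem[Din16]{Dinur16} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

\bibitem[DT04]{DT04} J.-C.~Deville and Y.~Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 91(4), 2004.

\bibitem[EW18]{EW18} F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. In \emph{SODA}, 2018.

\bibitem[Gy\"o86]{Gyongy86} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 71, 1986.

\bibitem[HET26]{HET26} C.~Hasler, E.~Eustache, and Y.~Till\'e. In search of the most balanced sampling design. arXiv:2607.26544, 2026.

\bibitem[HSSZ19]{HSSZ19} C.~Harshaw, F.~S\"avje, D.~Spielman, and P.~Zhang. Balancing covariates in randomized experiments with the Gram-Schmidt Walk design. arXiv:1911.03071, 2019.

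\bibitem[LHPT08]{LHPT08} J.~B.~Lasserre, D.~Henrion, C.~Prieur, and E.~Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.}, 47(4), 2008.

\bibitem[MR17]{MR17} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.

\bibitem[Pis81]{Pisier81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[PY91]{PY91} C.~Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.}, 43(3), 1991.

\bibitem[RPRD26]{RPRD26} B.~Robertson, C.~Price, M.~Reale, and P.~Davies. Unequal-probability distributional balance and the Horvitz-Thompson estimator. arXiv:2611.17273, 2026.

\bibitem[RZ25]{RZ25} A.~B.~Rao and P.~Zhang. On distributional discrepancy for experimental design with general assignment probabilities. In \emph{AISTATS}, 2025. arXiv:2411.02956.

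\bibitem[SZ22]{SZ22} D.~Spielman and P.~Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482, 2022.

\bibitem[Zha22]{Zhang22} P.~Zhang. Hardness results for minimizing the covariance of randomly signed sum of vectors. arXiv:2211.14658, 2022.

\bibitem[Zin03]{Zinkevich03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
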